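# A CUBIC LAW FOR THE SENSITIVITY OF SOLUTIONS IN RANDOMLY PERTURBED MATHEMATICAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cornet and Laroque proved that a local minimizer of $f(x,\alpha)$ subject to $g(x,\alpha)\in C$, with $C$ any closed convex set, is Lipschitzian in $\alpha$ when the constraint gradients are independent and a second order condition holds. We ask what remains of this for typical data without independence. Assume Robinson's constraint qualification and uniform quadratic growth, with data that are $C^2$ in $x$ and, together with their gradients, Lipschitzian in $\alpha$. After small, uniformly distributed affine functions are added to $f$ and $g$, each difference quotient of the solution exceeds $t$ with probability $O(t^{-3})$. Almost surely the solution is in $W^{1,p}$ for all $p<3$ and, for a scalar parameter, is Hölder continuous of every order below $2/3$. Neither threshold can be raised in general. For convex programs with $C^2$ data and Gaussian perturbations, we bound the distribution of the normalized sensitivity to a right-hand side. This bound is sharp and depends neither on the program nor on its dimensions.

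## 1. Introduction

Consider open sets $U\subset\mathbb R^k$ and $V\subset\mathbb R^\ell$, a nonempty closed convex set $C\subset\mathbb R^m$, and mappings $f:U\times V\to\mathbb R$ and $g:U\times V\to\mathbb R^m$. Vectors and matrices carry the Euclidean (Frobenius) norm, and "meas" is Lebesgue measure. An *affine perturbation* is a triple $\omega=(u,b,E)$ in $\mathbb R^k\times\mathbb R^m\times\mathbb R^{m\times k}$. To a parameter $\alpha\in V$ and a perturbation $\omega$ we attach the problem

$$
(1.1)\qquad
\begin{cases}
\text{minimize locally } F(x)=f(x,\alpha)+\langle u,x\rangle\\
\text{subject to } G(x)=g(x,\alpha)+b+Ex\in C,\quad x\in U.
\end{cases}
$$

Write $D$ for differentiation in $x$, and $N(C,y)$ for the normal cone, which is empty if $y\notin C$. The first order conditions are

$$
(1.2)\qquad DF(x)+DG(x)^T\lambda=0,\qquad \lambda\in N(C,G(x)).
$$

When they hold, $x$ is called *stationary* and $\lambda$ is a *multiplier*.

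Cornet and Laroque [1982] showed that the solution is Lipschitzian in $\alpha$, whatever the set $C$, provided the gradients $Dg_i$ are independent and a second order condition holds. Independence is impossible if $m>k$. When it is weakened to Robinson's constraint qualification, the solution may be no better than Hölder continuous of order $1/2$. The subject of this paper is the regularity that holds for *almost every* $\omega$, still with no assumption on $C$.

The answer is governed by the number three. Difference quotients of the solution, as functions of $\omega$, are bounded in weak $L^3$, and in weak $L^{3+k-m}$ if $k>m$. These exponents are optimal whenever $k,m\ge2$. For convex programs with Gaussian perturbations there is an exact comparison: after normalization, no such program is more sensitive than the scalar equation $Ex+b=0$. Section 2 contains the statements and Section 3 the proofs.

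The method starts from Cornet and Laroque's reformulation of (1.2) as a Lipschitzian equation involving the projection on $C$. Their argument shows that the Jacobian of this equation is nonsingular. Here it can be singular, and we study its determinant. As a function of one constraint coefficient, the determinant is a quadratic polynomial, and its logarithmic derivative is, up to a factor $-2$, the sensitivity of the solution. By the area formula, the determinant is also the weight with which a given configuration occurs. A sensitivity above $t$ confines the coefficient to an interval of length $2/t$, on which the weight is $O(t^{-2})$.

It remains to place these results in the literature. For equalities and inequalities, Lipschitz stability under independence is due to Robinson [1980]. Under the Mangasarian–Fromovitz condition and a strong second order condition, Kojima [1980] proved continuity, Robinson [1982] showed that Lipschitz continuity can fail, and Gfrerer [1987] obtained the Hölder exponent $1/2$. Bonnans and Shapiro [2000, Section 5.1] obtain the same exponent for general $C$ under uniform quadratic growth. For finitely many constraints, a constant rank hypothesis restores the Lipschitz property (Liu [1995], Ralph and Dempe [1995]). Mestres, Allibhoy and Cortés [2023] and Benko and Rockafellar [2026] describe what holds without such a hypothesis.

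Generic regularity of a single problem goes back to Spingarn and Rockafellar [1979], who perturb $u$ and $b$. For families of smooth inequality constrained problems, Jiang, He, Hong and Zhang [2026] show that almost every such perturbation gives independence at almost every parameter. They also show that in some families no small perturbation gives it at every parameter. Our estimates hold across the exceptional parameters, and they require $E$ to be perturbed as well.

Integration over solutions in place of data is familiar from Shub and Smale [1993]. For linear programs, Spielman and Teng [2003] use a change of variables whose Jacobian is the squared determinant of the optimal basis. The mapping (3.1) below is a version of it for arbitrary $C$. Dunagan, Spielman and Teng [2003] give a smoothed analysis of a different quantity, Renegar's condition number of a linear program. We know of no earlier result giving the exponent $3$, the generic Hölder threshold $2/3$, or the comparison in Theorem 2.4.

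## 2. Statement of the Theorems

The first two theorems are local. Fix $\bar\alpha\in V$ and a point $\bar x\in U$ which is stationary for $(\alpha,\omega)=(\bar\alpha,0)$. Let $\Lambda$ be its set of multipliers. The smoothness assumption is that of Cornet and Laroque, and it requires no differentiability in $\alpha$.

**Assumption (A.1):** The mappings $f(\cdot,\alpha)$ and $g(\cdot,\alpha)$ are of class $C^2$ for each $\alpha$, and $g$, $Dg$, $Df$ are Lipschitzian on $U\times V$.

In place of independence we use Robinson's constraint qualification.

**Assumption (A.2):** If $\lambda\in N(C,g(\bar x,\bar\alpha))$ and $Dg(\bar x,\bar\alpha)^T\lambda=0$, then $\lambda=0$.

The second order condition is the uniform growth condition of Bonnans and Shapiro, required only for the family (1.1).

**Assumption (A.3):** There are $c>0$ and a neighborhood $U_0$ of $\bar x$ such that, for all $(\alpha,\omega)$ near $(\bar\alpha,0)$, every stationary $x\in U_0$ and every feasible $x'\in U_0$,
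$$F(x')\ge F(x)+c\|x'-x\|^2 .$$

Under (A.1) and (A.2), this follows from Cornet and Laroque's second order condition, imposed on each multiplier.

**Assumption (A.3 bis):** The second derivatives $D^2f$ and $D^2g_i$ are continuous at $(\bar x,\bar\alpha)$. For every $\lambda\in\Lambda$, the matrix $D^2f(\bar x,\bar\alpha)+\sum_i\lambda_iD^2g_i(\bar x,\bar\alpha)$ is positive definite on $\{h:\langle Df(\bar x,\bar\alpha),h\rangle=0\}$. If $C=\{0\}^{m_1}\times\mathbb R_-^{m-m_1}$, this subspace may be replaced by
$$\{h:\langle Dg_i(\bar x,\bar\alpha),h\rangle=0\ \text{ whenever } i\le m_1\text{ or }\lambda_i\ne0\}.$$

Throughout the paper,
$$q=3+\max(k-m,0).$$

**Theorem 2.1:** *Assume (A.1), (A.2), and either (A.3) or (A.3 bis). There are open balls $U_1$, $V_1$, $\Omega$ centered at $\bar x$, $\bar\alpha$, $0$, a continuous mapping $x:V_1\times\Omega\to U_1$, and a constant $K$ with the following properties.*

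*(i) The point $x(\alpha,\omega)$ is the only stationary point, and the only local minimizer, of (1.1) in $U_1$.*

*(ii) For all $\alpha,\beta\in V_1$ and all $t>0$,*
$$\operatorname{meas}\{\omega\in\Omega:\ \|x(\alpha,\omega)-x(\beta,\omega)\|>t\|\alpha-\beta\|\}\le Kt^{-q}.$$

*(iii) For almost every $\omega\in\Omega$, the mapping $x(\cdot,\omega)$ belongs to $W^{1,p}(V_1)$ for all $1\le p<q$. If $\ell=1$, it is therefore absolutely continuous, and Hölder continuous of every order below $1-1/q$, in particular of every order below $2/3$.*

The examples in the next theorem persist under every small affine perturbation.

**Theorem 2.2:** *There are problems of each of the following two kinds which satisfy (A.1), (A.2) and (A.3 bis), with $f(\cdot,\alpha)$ a strongly convex quadratic and $g(\cdot,\alpha)$ affine.*

*(i) The dimensions $k,m\ge2$ are prescribed, $\ell=k+m+km$, and $C=\mathbb R^m_-$. For each open neighborhood $V'\subset V_1$ of $\bar\alpha$ and all sufficiently small $\omega$, the mapping $x(\cdot,\omega)$ is not in $W^{1,q}(V')$. Theorem 2.1(ii) holds with no exponent larger than $q$.*

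*(ii) The dimensions are $\ell=1$, $k=2$, $m=3$, and $C$ is a cone. For each open interval $V'\subset V_1$ containing $\bar\alpha$ and all sufficiently small $\omega$, the path $x(\cdot,\omega)$ is not in $W^{1,3}(V')$, and is not Hölder continuous on $V'$ of any order above $2/3$.*

We do not decide whether the order $2/3$ itself is attained for almost every $\omega$ when $\ell=1$.

**Remark 2.3:** The perturbation is needed, and it must include $E$. Minimize $\frac12\|x\|^2$ in $\mathbb R^2$ subject to
$$x_2\ge1,\qquad x_2+ax_1\ge1+\beta .$$
For $a\neq0$, the solution is $(0,1)$ if $\beta\le0$, and $(\beta/a,1)$ if $0\le\beta\le a^2$.

Take first $a=\alpha$ and $\beta=\alpha^2\sin(1/\alpha)$. The assumptions of Theorem 2.1 hold at $\bar\alpha=0$. Yet the unperturbed path $x_1=\alpha\max(\sin(1/\alpha),0)$ has infinite length, and is not Hölder continuous of any order above $1/2$.

Take next $a=\exp(-1/\alpha_1^2)$ and $\beta=\alpha_2$. For every small perturbation $(u,b,0)$, the slope of $x_1$ in $\alpha_2$ equals $1/a$ on an interval of length comparable to $a^2$. Since $\int a^{2-p}\,d\alpha_1=\infty$ for $p>2$, the solution is in no $W^{1,p}$ with $p>2$.

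For convex programs there is a global result, which needs no constraint qualification and no growth condition. The parameter $\alpha$ is now omitted.

**Assumption (A.4):** The set $U$ is convex, $f$ and $g$ are of class $C^2$, and $f+\langle\lambda,g\rangle$ is convex for every $\lambda$ which is normal to $C$ at some point.

This holds for any $C$ if $f$ is convex and $g$ is affine. It also holds for $C=\mathbb R^m_-$ if $f$ and the $g_i$ are convex. Let $\mathcal S$ be the set of $\omega$ for which (1.2) has a solution, and put
$$\Gamma(y)=\sqrt{2/\pi}\int_0^y z^2e^{-z^2/2}\,dz\ \le\ 0.27\,y^3 .$$
This is the distribution function of the length of a standard Gaussian vector in $\mathbb R^3$.

**Theorem 2.4:** *Assume (A.4). Let $\omega$ be Gaussian, with arbitrary mean and covariance $\sigma^2I$, where $\sigma>0$.*

*(i) For almost every $\omega\in\mathcal S$, the solution $(x,\lambda)$ of (1.2) is unique. Moreover, there is a matrix $\partial x/\partial b$ such that (1.2) is solvable at $(u,b',E)$ for $b'$ near $b$, and all its solutions satisfy $x'=x+(\partial x/\partial b)(b'-b)+o(\|b'-b\|)$.*

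*(ii) For all $i\le m$, $j\le k$ and $t>0$,*
$$\mathbb P\left(\omega\in\mathcal S,\ \ \sigma\left|\frac{\partial x_j}{\partial b_i}\right|>t\sqrt{1+x_j^2+\lambda_i^2}\right)\le\Gamma(1/t)\,\mathbb P(\mathcal S).$$

*(iii) Equality holds for every $t$ if $k=m=1$, $U=\mathbb R$, $f=g=0$, $C=\{0\}$, and $\omega$ has mean zero.*

The square root cannot be omitted. In the example of (iii), $\partial x/\partial b=-1/E$ has a tail of order $1/t$. The whole matrix obeys a similar bound, again with absolute constants.

**Corollary 2.5:** *Under the assumptions of Theorem 2.4, for all $t>0$,*
$$\mathbb P\left(\omega\in\mathcal S,\ \ \sigma\|\partial x/\partial b\|>t\sqrt{km+m\|x\|^2+k\|\lambda\|^2}\right)\le72\,\Gamma(12/t)\,\mathbb P(\mathcal S).$$

## 3. Proofs

We shall treat the solution as the independent variable and the perturbation as a function of it. Two known results are needed. The first is the area formula (Evans and Gariepy [1992, Section 3.3]).

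**Theorem 3.1:** *Let $\Psi$ be a locally Lipschitzian mapping from an open set $O\subset\mathbb R^n$ to $\mathbb R^n$, and let $\phi\ge0$ be a Borel function on $O$. Then*
$$\int_O\phi\,|\det\Psi'|=\int_{\mathbb R^n}\sum_{z\in\Psi^{-1}(\omega)}\phi(z)\,d\omega .$$
*In particular, $\Psi$ maps null sets, and the set where $\det\Psi'=0$, to null sets.*

The second follows from the stability theorem of Robinson [1976]. See also Bonnans and Shapiro [2000, Theorems 2.87 and 3.9].

**Theorem 3.2:** *Let $G(x,p)$ and $DG(x,p)$ be continuous, with $G(x_0,p_0)\in C$. Suppose that no nonzero $\lambda\in N(C,G(x_0,p_0))$ satisfies $DG(x_0,p_0)^T\lambda=0$. Then the distance from $x_0$ to $\{x:G(x,p)\in C\}$ tends to $0$ as $p\to p_0$. If $x_0$ locally minimizes a $C^1$ function subject to $G(x,p_0)\in C$, then it has a multiplier.*

Let $\Pi$ be the projection on $C$. It is nonexpansive, and it is the gradient of a convex function. It is therefore differentiable almost everywhere, and each derivative $\Delta=\Pi'(\mu)$ is symmetric with eigenvalues in $[0,1]$. Following Minty [1962] and Cornet and Laroque [1982, Lemma 3.6], we use the fact that $\lambda\in N(C,y)$ if and only if $y=\Pi(y+\lambda)$.

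Fix $\alpha$ and $\varepsilon\in[0,1]$. For a triple $(x,\mu,A)\in U\times\mathbb R^m\times\mathbb R^{m\times k}$, put $\lambda=\mu-\Pi(\mu)$ and define $\Psi(x,\mu,A)=(u,b,E)$ by

$$
(3.1)\qquad
\begin{cases}
E=A-Dg(x,\alpha),\\
u=-Df(x,\alpha)-A^T\lambda,\\
b=\Pi(\mu)+\varepsilon\lambda-g(x,\alpha)-Ex .
\end{cases}
$$

Then $(x,\lambda)$ solves (1.2) for the perturbation $(u,b-\varepsilon\lambda,E)$. When $\varepsilon=0$, the points of $\Psi^{-1}(\omega)$ correspond one to one to the solutions of (1.2), through $\mu=G(x)+\lambda$ and $A=DG(x)$.

The mapping $\Psi$ is locally Lipschitzian. The substitution $(x,\mu,A)\mapsto(x,\mu,E)$ is of class $C^1$ with Jacobian determinant $1$. For fixed $E$, the pair $(-u,b)$ equals
$$\Phi_\alpha(x,\mu)=\big(Df(x,\alpha)+(Dg(x,\alpha)+E)^T\lambda,\ \ \Pi(\mu)+\varepsilon\lambda-g(x,\alpha)-Ex\big).$$
Wherever $\Delta=\Pi'(\mu)$ exists, $\Phi_\alpha$ has the derivative

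$$
(3.2)\qquad M=\begin{bmatrix}H&A^TP\\-A&Q\end{bmatrix},
$$

where
$$H=D^2f(x,\alpha)+\sum_i\lambda_iD^2g_i(x,\alpha),\qquad P=I-\Delta,\qquad Q=\Delta+\varepsilon P.$$
Hence $|\det\Psi'|=|\det M|$. If $Q$ is invertible, then

$$
(3.3)\qquad \det M=\det Q\,\det T,\qquad\text{where } T=H+A^TPQ^{-1}A .
$$

When $M$ is invertible, $X$ denotes the upper right $k\times m$ block of $M^{-1}$.

Fix $i\le m$ and $j\le k$. By a *line* we mean the set of triples obtained by varying $s=A_{ij}$, while $x$, $\mu$ and the other entries of $A$ stay fixed. Along a line, $H$, $P$ and $Q$ are constant, and $\Psi$ moves with the constant velocity

$$
(3.4)\qquad v=(-\lambda_ie_j,\ -x_je_i,\ e_ie_j^T),\qquad \|v\|^2=1+x_j^2+\lambda_i^2 .
$$

Here $e_i$ and $e_j$ are coordinate vectors.

**Lemma 3.3:** *On a line where $\Pi'(\mu)$ exists, $\delta(s)=\det M$ is a polynomial of degree at most two. Wherever $\delta(s)\ne0$,*
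$$X_{ji}=-\frac{\delta'(s)}{2\delta(s)} .$$

**Proof:** The variable $s$ enters affinely in rows $j$ and $k+i$ of $M$, and nowhere else. This gives the degree. Write
$$M^{-1}=\begin{bmatrix}R&X\\Y&Z\end{bmatrix}.$$
Then
$$HR+A^TPY=I,\qquad AR=QY,\qquad HX=-A^TPZ,\qquad AX=QZ-I .$$
The matrices $H$, $P$, $Q$ are symmetric and $PQ=QP$. Hence
$$X^T=(HX)^TR+(AX)^TPY=-Z^TPQY+(Z^TQ-I)PY=-PY .$$
Jacobi's formula now gives
$$\delta'/\delta=\operatorname{tr}(M^{-1}\,dM/ds)=-X_{ji}+(PY)_{ij}=-2X_{ji}.\qquad\square$$

**Lemma 3.4:** *Let $\delta(s)=\gamma((s-s_0)^2+\tau^2)$ with $\gamma>0$ and $\tau\ge0$. For $t>0$, let $S_t=\{s:|\delta'(s)|>2t\delta(s)\}$.*

*(i) The set $S_t$ has measure at most $2/t$, and $\delta\le\gamma t^{-2}$ on it.*

*(ii) If $\varphi$ is a Gaussian density on $\mathbb R$, with any mean and with standard deviation $\varsigma$, then*
$$\int_{S_{t/\varsigma}}\delta\varphi\le\Gamma(1/t)\int_{\mathbb R}\delta\varphi .$$

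**Proof:** Put $z=|s-s_0|$. The set $S_t$ is defined by $z>t(z^2+\tau^2)$. This implies $z^2+\tau^2<t^{-2}$, which proves (i).

For (ii), translation and scaling reduce the question to $s_0=0$ and $\gamma=\varsigma=1$. Put $y=1/t$. We may suppose that $S_t$ is nonempty. Let $\zeta>0$ be the larger root of $z^2-yz+\tau^2$. Then $S_t\subset\{z<\zeta\}$ and $y=\zeta+\tau^2/\zeta$.

Under the probability proportional to $\delta\varphi$, the variable $z$ has a density proportional to $(z^2+\tau^2)e^{-z^2/2}\cosh(az)$, where $a$ is the mean of $\varphi$. The last factor is nondecreasing in $z\geq0$, so the probability of $\{z\ge\zeta\}$ is smallest when $a=0$. In that case, an integration by parts shows that it equals $\sqrt{2/\pi}$ times

$$
(3.5)\qquad \frac1{1+\tau^2}\int_\zeta^\infty(z^2+\tau^2)e^{-z^2/2}dz=\int_\zeta^\infty z^2e^{-z^2/2}dz-\frac{\tau^2}{1+\tau^2}\,\zeta e^{-\zeta^2/2}.
$$

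Since $y^2-\zeta^2\ge2\tau^2$, we have
$$\int_\zeta^yz^2e^{-z^2/2}dz\ge\zeta\big(e^{-\zeta^2/2}-e^{-y^2/2}\big)\ge(1-e^{-\tau^2})\,\zeta e^{-\zeta^2/2}\ge\frac{\tau^2}{1+\tau^2}\,\zeta e^{-\zeta^2/2}.$$
Thus (3.5) is at least $\int_y^\infty z^2e^{-z^2/2}dz$. The probability of $\{z\ge\zeta\}$ is therefore at least $1-\Gamma(y)$. $\square$

The next three lemmas prepare for the local theorem. From now on, $K$ denotes constants which may change from one occurrence to the next, but do not depend on $\alpha$, $\beta$, $\omega$, $\varepsilon$ or $t$.

**Lemma 3.5:** *Assume (A.1) and (A.2).*

*(i) For $(x,\alpha,\omega)$ near $(\bar x,\bar\alpha,0)$ and $\lambda\in N(C,G(x))$, one has $\|\lambda\|\le K\|DG(x)^T\lambda\|$. In this neighborhood, local minimizers are stationary and multipliers are bounded.*

*(ii) Assumption (A.3 bis) implies (A.3).*

**Proof:** If the inequality in (i) failed, a limit of unit normals would contradict (A.2), since the normal cone has closed graph. The other assertions of (i) follow from Theorem 3.2 and (1.2).

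Suppose that (A.3) fails. There are then $(\alpha_n,\omega_n)\to(\bar\alpha,0)$, stationary points $x_n\to\bar x$, and feasible points $x_n'\to\bar x$ such that
$$F_n(x_n')-F_n(x_n)<t_n^2/n,\qquad t_n=\|x_n'-x_n\|>0 .$$
Along a subsequence, the multipliers $\lambda_n$ tend to some $\lambda\in\Lambda$, and $(x_n'-x_n)/t_n$ tends to a unit vector $h$. Let $\bar H$ be the matrix in (A.3 bis) for this $\lambda$. Taylor's formula for $F_n+\langle\lambda_n,G_n\rangle$ gives
$$F_n(x_n')-F_n(x_n)=\tfrac12t_n^2\big(\langle\bar Hh,h\rangle+o(1)\big)+\langle\lambda_n,G_n(x_n)-G_n(x_n')\rangle .$$
The last term is nonnegative. Hence $\langle\bar Hh,h\rangle\le0$, and the last term is $O(t_n^2)$. Dividing it by $t_n$, we find
$$\langle Df(\bar x,\bar\alpha),h\rangle=-\langle\lambda,Dg(\bar x,\bar\alpha)h\rangle=0.$$
For equalities and inequalities, each of the $m$ summands of the last term is nonnegative, so $\lambda_i\langle Dg_i(\bar x,\bar\alpha),h\rangle=0$ for every $i$. Feasibility also gives $\langle Dg_i(\bar x,\bar\alpha),h\rangle=0$ for $i\le m_1$. In both cases (A.3 bis) fails. $\square$

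The inequality in the next lemma expresses quadratic growth of an augmented Lagrangian; compare Rockafellar [2023].

**Lemma 3.6:** *Assume (A.1), (A.2) and (A.3). There are open balls $U_1$, $V_1$ centered at $\bar x$, $\bar\alpha$, and constants $\eta,K_0>0$, such that the following holds for $\alpha\in V_1$ and $\|\omega\|<3\eta$.*

*(i) There is exactly one stationary point $x=x(\alpha,\omega)$ in $\overline U_1$. It lies in the concentric ball of half the radius, it is the only local minimizer in $U_1$, and its multipliers have norm at most $K_0$.*

*(ii) If $\lambda$ is one of these multipliers, $x'\in\overline U_1$, $y\in C$ and $w=G(x')-y$, then*

$$
(3.6)\qquad F(x')-F(x)+\langle\lambda,w\rangle+K_0\|w\|^2\ge c\|x'-x\|^2 .
$$

**Proof:** Choose $U_1$ so small that (A.3) and Lemma 3.5(i) apply on $\overline U_1\subset U$. Subtracting $f(\bar x,\alpha)$ from $f$, we may assume that $f$ is continuous on $\overline U_1\times V$.

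At $(\bar\alpha,0)$, the point $\bar x$ is the unique minimizer on the feasible part of $\overline U_1$. By Theorem 3.2 and compactness, minimizers on the feasible part of $\overline U_1$ exist for nearby $(\alpha,\omega)$, and they tend to $\bar x$ as $(\alpha,\omega)\to(\bar\alpha,0)$. They are thus interior, hence stationary. Assumption (A.3) excludes a second stationary point. Choose $V_1$ and $\eta$ so that all this, and (A.3), hold for $\alpha\in V_1$ and $\|\omega\|<4\eta$. This proves (i).

Put $h=x'-x$, and let $\theta>0$ be a small constant. Suppose first that $\|w\|<\theta\|h\|$. With $l(z)=\langle h,z-x\rangle/\|h\|^2$, replace $F$ by $F+\langle\lambda,w\rangle\,l$ and $G$ by $G-w\,l$. Apart from a constant in the objective, this changes $\omega$ by at most $K\theta<\eta$. The point $x$ remains stationary, and $x'$ becomes feasible. Assumption (A.3) then gives (3.6).

Suppose next that $\|h\|\le\|w\|/\theta$. Since $\langle\lambda,G(x)-y\rangle\ge0$, stationarity gives
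$$F(x')-F(x)+\langle\lambda,w\rangle\ge F(x')-F(x)+\langle\lambda,G(x')-G(x)\rangle\ge-K\|h\|^2 .$$
Thus (3.6) holds once $K_0\ge(K+c)/\theta^2$. $\square$

A bound on derivatives almost everywhere would not control difference quotients without absolute continuity. We therefore approximate the solution by Lipschitzian mappings. Set $\Omega=\{\|\omega\|<\eta\}$ and, for $\varepsilon>0$,
$$F_\varepsilon(x)=F(x)+\frac1{2\varepsilon}\operatorname{dist}(G(x),C)^2 .$$
Given $\alpha\in V_1$ and $\varepsilon$, call a triple $(x,\mu,A)$ *admissible* if
$$x\in U_1,\qquad\|\mu-\Pi(\mu)\|\le4K_0,\qquad\|\Psi(x,\mu,A)\|<2\eta .$$
By (3.1), all admissible triples lie in a fixed bounded set. The entries of $M$ are uniformly bounded at these triples.

**Lemma 3.7:** *In the setting of Lemma 3.6, the following holds for all sufficiently small $\varepsilon>0$.*

*(i) For $(\alpha,\omega)\in V_1\times\Omega$, there is an admissible triple $(x_\varepsilon,\mu_\varepsilon,A_\varepsilon)$ in $\Psi^{-1}(\omega)$. The mappings $x_\varepsilon$ and $\mu_\varepsilon$ are Lipschitzian in $(\alpha,\omega)$, with constants depending on $\varepsilon$, and*
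$$\|x_\varepsilon(\alpha,\omega)-x(\alpha,\omega)\|^2\le K\varepsilon.$$

*(ii) At every admissible triple where $\Pi'(\mu)$ exists, the matrix $T$ of (3.3) satisfies $T\succeq2cI$. In particular, $\det M>0$.*

**Proof:** Take $\varepsilon$ with $4K_0\varepsilon<\min(1,\eta)$. Let $(x,\mu,A)$ be admissible, with image $\omega=(u,b,E)$. Then $G(x)=\Pi(\mu)+\varepsilon\lambda$ has projection $\Pi(\mu)$.

For $x'\in\overline U_1$, apply (3.6) to the perturbation $(u,b-\varepsilon\lambda,E)$, with $y=\Pi(G(x'))$. Here $w=G(x')-\varepsilon\lambda-y$, and we obtain

$$
(3.7)\qquad F_\varepsilon(x')-F_\varepsilon(x)=F(x')-F(x)+\langle\lambda,w\rangle+\frac{\|w\|^2}{2\varepsilon}\ge c\|x'-x\|^2 .
$$

The mapping $\mu\mapsto\Pi(\mu)+\varepsilon(\mu-\Pi(\mu))$ is a bi-Lipschitzian bijection of $\mathbb R^m$, whose inverse is given by the same formula with $1/\varepsilon$. Its derivative at $\mu$ is $Q$. At the image of $\mu$, the gradient of $\operatorname{dist}(\cdot,C)^2/(2\varepsilon)$ equals $\mu-\Pi(\mu)$. So this gradient has derivative $PQ^{-1}$ at $G(x)$ whenever $\Pi'(\mu)$ exists. Then $F_\varepsilon$ has Hessian $T$ at $x$, and (3.7) proves (ii).

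For (i), let $x_\varepsilon$ minimize $F_\varepsilon$ on $\overline U_1$. Put $y=\Pi(G(x_\varepsilon))$ and $\lambda_\varepsilon=(G(x_\varepsilon)-y)/\varepsilon$. Let $x=x(\alpha,\omega)$ have multiplier $\lambda$. Combining $F_\varepsilon(x_\varepsilon)\le F(x)$ with (3.6), we get
$$c\|x_\varepsilon-x\|^2+\frac\varepsilon4\|\lambda_\varepsilon\|^2\le\varepsilon\|\lambda\|\,\|\lambda_\varepsilon\| .$$
Hence $\|\lambda_\varepsilon\|\le4K_0$ and $\|x_\varepsilon-x\|^2\le K\varepsilon$. For small $\varepsilon$ the point $x_\varepsilon$ is interior, so $DF_\varepsilon(x_\varepsilon)=0$. With $\mu_\varepsilon=y+\lambda_\varepsilon$ and $A_\varepsilon=DG(x_\varepsilon)$, we obtain an admissible triple in $\Psi^{-1}(\omega)$.

By (3.7), $x_\varepsilon$ is unique. The gradient $DF_\varepsilon$ is Lipschitzian in $(\alpha,\omega)$ with constant $K/\varepsilon$, uniformly on $\overline U_1$. Adding the inequalities (3.7) for two values of $(\alpha,\omega)$ therefore gives
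$$2c\|x_\varepsilon-x_\varepsilon'\|^2\le(K/\varepsilon)\,\|(\alpha,\omega)-(\alpha',\omega')\|\,\|x_\varepsilon-x_\varepsilon'\| .$$
Thus $x_\varepsilon$ is Lipschitzian, and so is $\mu_\varepsilon$. $\square$

**Proof of Theorem 2.1:** By Lemma 3.5, we may assume (A.3). Part (i) is in Lemma 3.6. The mapping $x$ is continuous because it is the uniform limit of the $x_\varepsilon$.

*Step 1: the tail of $X$.* Fix $\alpha\in V_1$, a small $\varepsilon>0$, and indices $i,j$. At an admissible triple where $\Pi'(\mu)$ exists, the first $k$ rows of $M^{-1}$ are $[\,T^{-1}\ \ X\,]$, with $X=-T^{-1}A^TPQ^{-1}$. Lemma 3.7(ii) gives

$$
(3.8)\qquad \|T^{-1}\|\le K,\qquad\|XA\|=\|T^{-1}H-I\|\le K .
$$

Let $\mathcal R_t$ be the set of these triples for which $\Psi(x,\mu,A)\in\Omega$ and $|X_{ji}|>t$.

By (3.4), there is a constant $\rho>0$ such that a triple of $\mathcal R_t$ remains admissible when $A_{ij}$ changes by less than $\rho$. So the polynomial $\delta$ of its line has no real zero at distance less than $\rho$ from $A_{ij}$. If $\delta$ had no nonreal root, Lemma 3.3 would give $|X_{ji}|\le1/\rho$.

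Suppose that $t>1/\rho$. On every line meeting $\mathcal R_t$, the polynomial $\delta$ then has the form required in Lemma 3.4. Its leading coefficient is at most $K$, being a polynomial in the bounded entries of $H$, $P$, $Q$ and $A$. Lemma 3.4(i) and Fubini's theorem give

$$
(3.9)\qquad \det M\le Kt^{-2}\ \text{ on }\mathcal R_t,\qquad\operatorname{meas}\mathcal R_t\le Kt^{-1}.
$$

If $k>m$, the second bound improves. On $\mathcal R_t$, the vector $d=X^Te_j$ satisfies $\|d\|>t$, while $\|A^Td\|\le K$ by (3.8). So some row of $A$ is within $K/t$ of the span of the other rows. This span has codimension at least $k-m+1$ in $\mathbb R^k$, and Fubini's theorem gives $\operatorname{meas}\mathcal R_t\le Kt^{-(k-m+1)}$.

In all cases $\operatorname{meas}\mathcal R_t\le Kt^{2-q}$. By Theorem 3.1 and (3.9),

$$
(3.10)\qquad \operatorname{meas}\Psi(\mathcal R_t)\le\int_{\mathcal R_t}\det M\le Kt^{-q}.
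$$

*Step 2: the tail of the slope.* Define the Borel function
$$L_\varepsilon(\alpha,\omega)=\limsup_{\beta\to\alpha}\frac{\|x_\varepsilon(\beta,\omega)-x_\varepsilon(\alpha,\omega)\|}{\|\beta-\alpha\|}.$$
Keep $\alpha$ fixed. Since $\Psi$ maps null sets to null sets, $\Pi$ is differentiable at $\mu_\varepsilon(\alpha,\omega)$ for almost every $\omega\in\Omega$. For such an $\omega$, put $z(\beta)=(x_\varepsilon,\mu_\varepsilon)(\beta,\omega)$.

We have $\Phi_\beta(z(\beta))=(-u,b)=\Phi_\alpha(z(\alpha))$. By (A.1) and the bound on $\lambda_\varepsilon$,
$$\|\Phi_\alpha(z(\beta))-\Phi_\beta(z(\beta))\|\le K\|\beta-\alpha\|.$$
As $z$ is Lipschitzian, it follows that
$$\|M(z(\beta)-z(\alpha))\|\le K\|\beta-\alpha\|+o(\|\beta-\alpha\|).$$
With (3.8), this gives $L_\varepsilon(\alpha,\omega)\le K(1+\|X\|)$. Summing (3.10) over $i$ and $j$, we obtain

$$
(3.11)\qquad \operatorname{meas}\{\omega\in\Omega:L_\varepsilon(\alpha,\omega)>t\}\le Kt^{-q}
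$$

for large $t$. Since $\Omega$ is bounded, (3.11) extends to all $t>0$.

*Step 3: passage to the limit.* Let $\alpha\ne\beta$, and write $r_+=\max(r,0)$. Since $x_\varepsilon$ is Lipschitzian, Jensen's inequality gives
$$\left(\frac{\|x_\varepsilon(\beta,\omega)-x_\varepsilon(\alpha,\omega)\|}{\|\beta-\alpha\|}-t\right)_+\le\int_0^1\big(L_\varepsilon(\alpha+r(\beta-\alpha),\omega)-t\big)_+\,dr .$$
By (3.11), the integral of the right-hand side over $\Omega$ is at most $Kt^{1-q}$. Let $\varepsilon\to0$ and apply Markov's inequality. The difference quotient of $x$ then exceeds $2t$ on a set of measure at most $Kt^{-q}$. This is (ii).

For $1<p<q$, (3.11) bounds $\int_\Omega\int_{V_1}L_\varepsilon^p$ independently of $\varepsilon$. Take $\varepsilon=1/n$. By Fatou's lemma, for almost every $\omega$ some subsequence of $x_{1/n}(\cdot,\omega)$ is bounded in $W^{1,p}(V_1)$. Its uniform limit $x(\cdot,\omega)$ therefore belongs to that space. Letting $p$ increase to $q$ along a sequence proves the first assertion of (iii). The second follows because a $W^{1,p}$ function on an interval is absolutely continuous, and Hölder continuous of order $1-1/p$. $\square$

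**Proof of Theorem 2.2:** (i) Let $n=\min(k,m)\ge2$, so that $q=3+k-n$. Put $g_i^0(x)=x_1$ for $i\le n$, and $g_i^0(x)=-1$ for $i>n$. The parameter is a triple $\alpha=(u',b',E')$. On bounded neighborhoods of $\bar x=0$ and $\bar\alpha=0$, set
$$f(x,\alpha)=\tfrac12\|x\|^2-x_1+\langle u',x\rangle,\qquad g(x,\alpha)=g^0(x)+b'+E'x .$$
Assumptions (A.1), (A.2) and (A.3 bis) hold. The solution has the form $x(\alpha,\omega)=\xi(\alpha+\omega)$. The constraints with $i>n$ are inactive, so we may assume $m=n\le k$.

We claim that $\xi\notin W^{1,q}(O)$ for every small open neighborhood $O$ of $0$. Take $\alpha=0$ and $\varepsilon=0$ in (3.1). Let $\bar A$ have all its rows equal to $e_1^T$, and let $\bar\mu=(1/m,\dots,1/m)$. Then $\Psi$ maps a product neighborhood of $(0,\bar\mu,\bar A)$ into $O$.

On this neighborhood, $H=I$, $P=I$ and $Q=0$. Where $A$ has rank $m$,
$$\det M=\det(AA^T),\qquad X=-A^T(AA^T)^{-1}.$$
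On this part, $\Psi$ is a local diffeomorphism. It is injective because the solution and its multiplier are unique. On its image, $\partial\xi/\partial b=X$. It is therefore enough to show that
$$\int\det(AA^T)\,\|X\|^q\,dA=\infty$$
over every neighborhood of $\bar A$.

Restrict the first $m-1$ rows to a compact set of positive measure, consisting of linearly independent families of vectors close to $e_1$. Let the last row range over a small ball centered at the first row, and let $r$ be its distance to the span of the others. Then $\det(AA^T)\ge r^2/K$, and the last column of $X$ has norm $1/r$. The integrand is at least $r^{-(k-m+1)}/K$. The span has codimension $k-m+1$, so the integral diverges. This proves the claim.

Taking $O=V'+\omega$ with $-\omega\in V'$ gives the first assertion. If Theorem 2.1(ii) held with an exponent larger than $q$, we would have
$$\int_\Omega\|\xi(\alpha+\omega)-\xi(\omega)\|^q\,d\omega\le K\|\alpha\|^q .$$
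This would imply $\xi\in W^{1,q}$ near $0$, contrary to the claim.

(ii) A dyadic number $s=j2^{-n}\in(-1,1)$, with $j$ odd and $n\ge1$, is said to have *level* $n$. Give it the weight $\phi_s=n^{-2}2^{-n}$. These weights are summable. Summing over the dyadic $s\in(0,1)$, define
$$\psi(y_1,y_2)=\sum_s\phi_s\,(|y_2|-sy_1)_+,\qquad C=\{y\in\mathbb R^3:y_3\ge\psi(y_1,y_2)\}.$$
The function $\chi=\psi(1,\cdot)$ is convex and Lipschitzian, with $\chi(0)=\chi'(0)=0$. At each nonzero dyadic $s\in(-1,1)$, its subdifferential $\partial\chi(s)$ is an interval of length $\phi_s$. Take
$$f(x,\alpha)=\tfrac12\|x\|^2+x_2,\qquad g(x,\alpha)=(1+x_1,\ \alpha,\ x_2),\qquad\bar x=0,\quad\bar\alpha=0 .$$
The normal cone at $g(0,0)$ is generated by $(0,0,-1)$. So $\bar x$ is stationary, and (A.1), (A.2), (A.3 bis) hold.

For small $(s,\theta,\omega)$, put
$$A=Dg+E,\qquad r=(1,s,\chi(s)),\qquad w=(\chi(s)-s\theta,\ \theta,\ -1).$$
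Consider the following linear system in $(x,\rho,\tau,\alpha)\in\mathbb R^5$:

$$
(3.12)\qquad x+\rho A^Tw=-e_2-u,\qquad Ax+\alpha e_2-\tau r=-e_1-b .
$$

At $(s,\theta,\omega)=0$ it is nonsingular, with solution $x=0$, $\rho=\tau=1$, $\alpha=0$. For small $(s,\theta,\omega)$ it therefore has a unique solution, close to this one. If $\theta\in\partial\chi(s)$, then $\rho w\in N(C,\tau r)$, and hence $x=x(\alpha,\omega)$.

Let $\nu$ be the vector in $\ker A^T$ with $\nu_2=1$. It is close to $e_2$. Put
$$\kappa(s)=\langle\nu,r\rangle=\nu_1+s+\nu_3\chi(s).$$
A dot will denote differentiation in $\theta$. Write
$$\dot w=(-s,1,0)=a_1\nu+a_2w+a_3r,$$
where $a_1$ is close to $1$. Both $w$ and $\dot w$ are orthogonal to $r$, so $a_3=-a_1\kappa/\|r\|^2$. Differentiating (3.12) gives
$$\dot x+(\dot\rho+\rho a_2)A^Tw=\frac{\rho a_1\kappa}{\|r\|^2}\,A^Tr,\qquad A\dot x+\dot\alpha e_2-\dot\tau r=0 .$$
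This system has the same matrix as (3.12). At $(s,\theta,\omega)=0$, the solution for the right-hand side $(A^Tr,0)$ has $x_1=\tau=1$. Also, multiplying the second equation by $\nu^T$ gives $\dot\alpha=\dot\tau\kappa$. Consequently, as $(s,\theta,\omega)\to0$,

$$
(3.13)\qquad \dot x_1=(1+o(1))\,\kappa(s),\qquad\dot\alpha=(1+o(1))\,\kappa(s)^2 .
$$

Choose $s_1>0$ so that, for $|s|\le s_1$, $\theta\in\partial\chi(s)$ and small $\omega$, the preceding discussion applies, $\alpha\in V'$, and the factors $1+o(1)$ lie in $[1/2,2]$. For small $\omega$, the function $\kappa$ has a zero $s^*$ with $|s^*|<s_1/2$, and $\kappa(s)$ is comparable to $s-s^*$ for $s>s^*$.

Let $s\in(s^*,s_1)$ be a nonzero dyadic number. As $\theta$ runs through $\partial\chi(s)$, the parameter $\alpha$ runs through an interval $I_s\subset V'$. By (3.13), its length is comparable to $\phi_s\kappa(s)^2$, and on it $x_1(\cdot,\omega)$ has slope comparable to $1/\kappa(s)$. These intervals are disjoint, because $G(x(\alpha,\omega))=\tau r$ determines $s$.

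The integral of $|dx_1/d\alpha|^3$ over their union is thus at least $K^{-1}\sum_s\phi_s/\kappa(s)$. The $j$-th point of level $n$ to the right of $s^*$ has $\kappa(s)\le Kj2^{-n}$. For large $n$, level $n$ therefore contributes at least
$$\frac1{Kn^2}\sum_{j\le2^n/K}\frac1j\ \ge\ \frac1{Kn}.$$
The sum over $n$ diverges, so $x(\cdot,\omega)\notin W^{1,3}(V')$.

Finally, at the second point of level $n$ to the right of $s^*$, the number $\kappa(s)$ is comparable to $2^{-n}$. The length of $I_s$ is then comparable to $n^{-2}8^{-n}$, and the increment of $x_1$ to $n^{-2}4^{-n}$. This excludes every Hölder order above $2/3$. $\square$

**Proof of Theorem 2.4:** Take $\varepsilon=0$. Then $\mathcal S$ is the image of $\Psi$, hence a countable union of compact sets.

(i) Let $h_C$ be the support function of $C$. The vectors normal to $C$ are dense in the domain of $h_C$. By (A.4), the function
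$$F(x)+\langle\lambda,G(x)\rangle-h_C(\lambda)$$
is therefore convex-concave on $U\times\operatorname{dom}h_C$. Its saddle points are exactly the solutions of (1.2), so these form a convex set. In the variables $(x,\mu)$ they form a connected set.

By Theorem 3.1, for almost every $\omega\in\mathcal S$ the matrix $M$ exists and is invertible at every point of $\Psi^{-1}(\omega)$. Fix such an $\omega$ and a solution $z=(x,\mu)$. On a small closed ball around $z$,
$$\|\Phi(z')-\Phi(z)\|\ge c'\|z'-z\|$$
for some $c'>0$. By Brouwer's theorem, the image of this ball is a neighborhood of $\Phi(z)$.

Thus, for $b'$ near $b$, there is a solution in the ball and none on its boundary. By connectedness, all solutions lie in the ball. The inequality above then gives uniqueness at $b'=b$. Together with the differentiability of $\Phi$ at $z$, it gives the stated expansion, with $\partial x/\partial b=X$.

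(ii) By (A.4), $H$ is positive semidefinite. Apply (3.3) with $Q+\theta I$ in place of $Q$, and let $\theta\downarrow0$. This shows that $\det M\ge0$ for every $A$. On each line, $\delta$ is therefore either constant or of the form in Lemma 3.4.

Let $\varphi$ be the density of $\omega$. Let $\mathcal B$ be the set of triples where $M$ exists, is invertible, and satisfies $\sigma|X_{ji}|>t\|v\|$. By (i) and Theorem 3.1, the probability to be estimated is
$$\int_{\mathcal B}(\varphi\circ\Psi)\det M,\qquad\text{while}\qquad\mathbb P(\mathcal S)=\int(\varphi\circ\Psi)\det M .$$
We compare these integrals on each line where $\Pi'(\mu)$ exists. If $\delta$ is constant, the line does not meet $\mathcal B$, by Lemma 3.3.

Otherwise, (3.4) shows that $\varphi\circ\Psi$ is proportional to a Gaussian density in $s$, with standard deviation $\varsigma=\sigma/\|v\|$. By Lemma 3.3, the line meets $\mathcal B$ exactly in $S_{t/\varsigma}$. Lemma 3.4(ii) bounds the first integral on this line by $\Gamma(1/t)$ times the second. Integrating over all lines proves (ii).

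(iii) Here $x=-b/E$, $\lambda=-u/E$ and $\partial x/\partial b=-1/E$. The event in (ii) becomes $\sqrt{u^2+b^2+E^2}<\sigma/t$, which has probability $\Gamma(1/t)$. $\square$

**Proof of Corollary 2.5:** The hypotheses of Theorem 2.4 are invariant under orthogonal changes of coordinates in $\mathbb R^k$ and $\mathbb R^m$. For nonzero $a\in\mathbb R^k$ and $d\in\mathbb R^m$, we therefore have

$$
(3.14)\qquad \mathbb P\big(\omega\in\mathcal S,\ \sigma|\langle a,Xd\rangle|>tW\big)\le\Gamma(1/t)\,\mathbb P(\mathcal S),
$$

where
$$W^2=\|a\|^2\|d\|^2+\|d\|^2\langle a,x\rangle^2+\|a\|^2\langle d,\lambda\rangle^2.$$

Fix $\omega$ with $X\ne0$, and let $a$ and $d$ be independent standard Gaussian vectors. The variable $\langle a,Xd\rangle$ has second moment $\|X\|^2$ and fourth moment at most $9\|X\|^4$. By the Paley–Zygmund inequality, its square exceeds $\|X\|^2/2$ with probability at least $1/36$.

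The mean of $W^2$ is $W_0^2=km+m\|x\|^2+k\|\lambda\|^2$, so $W^2>72W_0^2$ with probability at most $1/72$. Hence
$$|\langle a,Xd\rangle|/W\ge\|X\|/(12W_0)$$
with probability at least $1/72$. Apply (3.14) with $t/12$ in place of $t$, and average over $a$ and $d$. $\square$
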